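# The Price of Peeling and of Linear Programming in Stochastic Threshold Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stochastic threshold test is negative if its pool holds at most $\ell$ defective items, positive if it holds at least $u$, and a fair coin flip otherwise. The sparse-graph scheme of Reisizadeh, Abdalla and Pedarsani for this model does not peel, and its number of tests carries a factor $\sqrt u$. We ask whether peeling or linear programming can remove this factor under some other non-adaptive design. Suppose that $K=\mathcal O(n^\beta)$ of $n$ items are defective, with $\beta<1$, $2\le u=o(K)$ and $\ell+1=\Omega(u)$. A peeling decoder of order $r\le u$ is given a free seed of labelled items, and reads a test only when it is at most $r$ declarations away from being determined. We show that the optimal number of tests for such decoders is $\Theta(\sqrt{u/r}\,K\log n)$. For the linear programming relaxation to return the defective set without rounding, the optimal number is $\Theta(\sqrt u\,K\log n/\log u)$, where the upper bound assumes $u\log u=o(K)$. Both lower bounds hold for every design. Unrestricted decoders need only $\Theta(K\log n)$ tests. Thus, in contrast with classical group testing, unit propagation and linear programming are both suboptimal by a factor $u^{1/2-o(1)}$, and the latter is better by a factor of order $\log u$.**

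## I. Introduction

In threshold group testing [1], one looks for $K$ defectives among $n$ items using pooled tests that respond only when enough defectives are present. In the stochastic version [2], a pool whose count lies strictly between the thresholds $\ell$ and $u$ gives a random result. Reisizadeh, Abdalla and Pedarsani [3] designed a sub-linear time scheme for this model with $\Theta(\sqrt uK\log^3n)$ tests. It groups tests into bundles, the right nodes of a sparse graph, and decodes only the $u$-tons, which are the bundles holding exactly $u$ defectives. A random bundle is a $u$-ton with probability of order $1/\sqrt u$, and all other bundles are discarded.

Sparse-graph schemes usually avoid such waste by *peeling*: items already identified make further bundles decodable [4]. Another standard way to combine the tests is to treat all results as linear inequalities and solve a *linear program* (LP). In classical group testing, both approaches need only $\mathcal O(K\log n)$ tests [5]–[7]. This paper determines what they achieve when the threshold grows.

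### A. Our Contributions

Throughout, $K=\mathcal O(n^\beta)$ for a constant $\beta<1$, $2\le u=o(K)$, and $\ell+1\ge\delta u$ for a constant $\delta>0$. This includes the gapless model. The table gives the optimal number of tests, over all non-adaptive designs, for exact recovery with vanishing error probability. The decoders are defined in Section II.

| Decoder | Number of tests |
|---|---|
| Unit propagation, with a free seed | $\Theta(\sqrt u\,K\log n)$ |
| Peeling of order $r\le u$, with a free seed | $\Theta(\sqrt{u/r}\,K\log n)$ |
| LP without rounding (upper bound for $u\log u=o(K)$) | $\Theta(\sqrt u\,K\log n/\log u)$ |
| Unrestricted (known [8]) | $\Theta(K\log n)$ |

The peeling lower bound allows unlimited computation and any adaptive reading order. The LP lower bound allows any convex objective that does not depend on the results.

The LP upper bound requires the most work. Only about one test in $\sqrt u$ gives a constraint that is tight at the true solution. We build a signature matrix for which these constraints carry $\Omega(\log u)$ bits each on average, in a form that an LP can use despite the coin flips.

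These results concern the number of tests. We do not improve the decoding time of [3].

### B. Related Work

The non-adaptive scheme of Chan et al. [2] for this model uses $\mathcal O(\sqrt\ell K\log n)$ tests at constant error probability. It pads pools with reference groups that bring the count to a threshold, and we borrow this device. Cheng, Jaggi and Zhou [8] showed that $\mathcal O(K\log n)$ tests suffice when each item is classified by a statistical score. The factor $\sqrt u$ is therefore not information-theoretic. For constant thresholds without a gap, [9] and [10] study sharp constants for constant-column and spatially coupled designs. Tran, McMorrow and Scarlett [11] let each test select its threshold, and emulate an exact count near $u$ by $\mathcal O(\sqrt u)$ tests. For the decoders studied here, we know of no earlier lower bound above the counting bound $\Omega(K\log n)$.

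Several of our tools are adapted from elsewhere. The peeling converse reveals part of the defective set, as in the genie-aided bounds of [12]. The LP converse is a sample compression argument in the sense of [13]. The signature matrix combines Lindström's coin-weighing construction [14], in the Fourier form of [15], with the hashing of invertible Bloom lookup tables [16] and the sum-of-squares certificate for points on a moment curve [17].

### C. Notation

We write $[n]=\{1,\dots,n\}$ and $x(A)=\sum_{j\in A}x_j$, and $\mathbf 1_D$ is the indicator vector of $D$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that depend only on $\beta$ and $\delta$ and may change between occurrences. We take $\delta\le1/2$, so that both $\ell+1$ and $u-1$ are at least $\delta u$. The abbreviation w.h.p. means with probability $1-o(1)$ as $n\to\infty$.

## II. Problem Statement

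The defective set $D$ is a uniformly random $K$-subset of $[n]$. The parameters $K$ and $0\le\ell<u$ are known. A design is a list of pools $A_1,\dots,A_t\subseteq[n]$, possibly random but independent of $D$. Test $i$ has *count* $W_i=|A_i\cap D|$ and result

$$y_i=\begin{cases}0,&W_i\le\ell,\\ 1,&W_i\ge u,\\ \xi_i,&\text{otherwise,}\end{cases}$$

where the $\xi_i$ are independent fair bits. Our upper bounds hold for each fixed $D$.

**Peeling decoders.** The design also specifies a *seed* $S$ of at most $n/2$ items, whose labels are given for free. The decoder keeps a set $P$ of items declared defective and a set $N$ of items declared non-defective. Initially $P=S\cap D$ and $N=S\setminus D$. For an integer $1\le r\le u$, test $i$ is *exposed* if

$$|A_i\cap P|\ge u-r\qquad\text{or}\qquad|A_i\setminus N|\le\ell+r.\tag{1}$$

At each step, a *peeling decoder of order $r$* either declares more items, irrevocably, or reads the result of a new exposed test. Its choices may depend in any way on the design, the seed labels and the results read so far. It succeeds if it ends with $P=D$ and $N=[n]\setminus D$.

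The basic example is *unit propagation*, which has order 1 and extends the definite defectives algorithm [5]. A negative test containing $u-1$ members of $P$ sends its other items to $N$. A positive test containing exactly $\ell+1$ items outside $N$ sends them to $P$. At the other extreme, order $u$ exposes every test.

**LP decoders.** Whatever the coins do, $\mathbf 1_D$ lies in the polytope

$$\mathcal Q=\{x\in[0,1]^n:\ x(A_i)\ge\ell+1\text{ if }y_i=1,\quad x(A_i)\le u-1\text{ if }y_i=0\}.$$

An *LP decoder* minimizes over $\mathcal Q$ a convex function $F$ with values in $\mathbb R\cup\{+\infty\}$. The function may depend on the design and on $K$, but not on the results. For example, one may minimize $x([n])$ or impose $x([n])=K$. The decoder has no free seed, and it succeeds if $\mathbf 1_D$ is the unique minimizer.

Call test $i$ *tight positive* if $y_i=1$ and $W_i=\ell+1$, and *tight negative* if $y_i=0$ and $W_i=u-1$. Given the required count, each of these results has probability at least $1/2$.

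## III. Main Results

We treat peeling in Theorem 1 and linear programming in Theorem 2. Both use two elementary lemmas and a common supply of reference pools.

**Lemma 1.** *(i) For every fixed pool and every integer $1\le w\le K/2$, the count $W$ satisfies $\Pr[W=w]\le C/\sqrt w$.*

*(ii) Let $X\sim\mathrm{Bin}(m,p)$ with $p\le1/2$ and mean $\mu\ge1/4$. Every integer $0\le w\le m$ with $|w-\mu|\le4\sqrt\mu$ satisfies $\Pr[X=w]\ge c/\sqrt\mu$.*

*Proof:* (i) For a pool $A$, the count is hypergeometric with mean $\mu=K|A|/n$ and variance $v=\mu(1-|A|/n)\frac{n-K}{n-1}\le\mu$. If $|\mu-w|\ge w/2$, Chebyshev's inequality gives the bound $6/w$. Otherwise $|A|/n\le3/4$, so $v\ge w/16$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables [18]. Its characteristic function at $\theta$ therefore has modulus at most $e^{-v(1-\cos\theta)}$, and Fourier inversion gives the bound $C/\sqrt v$.

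(ii) Stirling's formula gives $\Pr[X=w]\ge e^{-m\,\mathrm{KL}(w/m\|p)}/\sqrt{8w+1}$. Here $m\,\mathrm{KL}(w/m\|p)\le(w-\mu)^2/(\mu(1-p))\le32$ and $w\le9\mu$. ∎

**Lemma 2.** *Suppose that, given a random variable $Z$, the set $D$ is uniform on a family $\mathcal F_Z$. Let $\tau$ be a random string, and let $\mathcal E$ be an event on which $D$ equals a fixed function of $(Z,\tau)$. Let $q_Z$ assign non-negative weights of total at most 1 to the possible strings. Then for every $\Lambda>0$,*

$$\Pr[\mathcal E]\le\Pr\big[\log|\mathcal F_Z|<2\Lambda\big]+e^{-\Lambda}+\frac1\Lambda\,\mathbb E\Big[\mathbf 1_{\mathcal E}\log\frac1{q_Z(\tau)}\Big].$$

*Proof:* Given $Z$, at most $e^\Lambda$ strings have weight at least $e^{-\Lambda}$, and they describe at most $e^\Lambda$ members of $\mathcal F_Z$. Markov's inequality handles the other strings. ∎

**Reference pools.** Fix $K_0\le K/4$ with $u=o(K_0)$. Let $S$ contain each item independently with probability $K_0/K$, and put $K_S=|S\cap D|$. By Chebyshev's inequality, w.h.p.

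$$|K_S-K_0|\le K_0/(10\sqrt u).\tag{2}$$

In the upper bounds we condition on such an $S$. A *reference pool of load $\lambda$* contains each item of $S$ independently with probability $\lambda/K_0$. For $1/2\le\lambda\le2u$, its mean count is within $\sqrt\lambda/7$ of $\lambda$. Lemma 1(ii) then gives

$$\Pr[\text{count}=w]\ge c/\sqrt\lambda\qquad\text{for all integers }w\ge0\text{ with }|w-\lambda|\le3\sqrt\lambda.\tag{3}$$

Both (2) and (3) also hold with $S=[n]$ and $K_0=K$.

### A. Peeling for Threshold Group Testing

The idea of the lower bound is to give an observer the labels of a random half of the items. Whenever the decoder reads a test whose count is far from the thresholds, the observer can already predict the result up to the coin. Only a fraction $\mathcal O(\sqrt{r/u})$ of the tests can teach the observer anything.

**Theorem 1.** *Let $K=\mathcal O(n^\beta)$ with $\beta<1$, $2\le u=o(K)$, $\ell+1\ge\delta u$ and $1\le r\le u$.*

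*(a) For every design with $t$ tests, every peeling decoder of order $r$ succeeds with probability at most $o(1)+Ct/(\sqrt{u/r}\,K\log n)$.*

*(b) For some design with $\mathcal O(\sqrt{u/r}\,K\log n)$ tests and a seed of $o(n)$ items, a peeling decoder of order $r$ succeeds w.h.p. For $r=1$, unit propagation suffices. For $r=u$, no seed is needed.*

*Proof of (a):* Let $H$ contain each item outside the seed independently with probability $1/2$. Let $Z$ consist of the design, the decoder's randomness, all the coins $\xi_i$, the set $H$, and $D\setminus H$. Given $Z$, the set $D\cap H$ is a uniform subset of $H$ of known size. W.h.p. $|H|\ge n/5$ and $|D\cap H|\ge K/5$. Hence w.h.p. $\log|\mathcal F_Z|\ge2\Lambda$, where $\Lambda=\frac K{10}\log\frac n{5K}\ge cK\log n$.

The string $\tau$ lists, for each test in the order read, the two bits $\mathbf 1[W_i\ge b]$ with $b\in\{\ell+1,u\}$. Together with $\xi_i$, these bits determine $y_i$. Thus $(Z,\tau)$ determines the whole run, and it determines $D$ on the event $\mathcal E$ of success.

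When a pool $A$ with count $W$ is read, define the estimate

$$\hat W=\begin{cases}|A\cap P|+2\,|(A\cap D)\setminus(P\cup H)|,&\text{if }|A\cap P|\ge u-r,\\ |A\setminus N|-2\,|A\setminus(N\cup D\cup H)|,&\text{otherwise.}\end{cases}$$

It can be computed from $Z$ and the earlier bits of $\tau$. For each $b$, put $s=(\hat W-b+\frac12)/\sqrt r$. Give the bit values 1 and 0 the weights $1/(1+e^{-s})$ and $1/(1+e^{s})$, respectively. Let $q_Z(\tau)$ be the product of the weights along the run. Complete runs form a prefix-free set, so their weights total at most 1.

Now fix everything except $H$, and suppose that the run succeeds. The run does not depend on $H$, and at all times $P\subseteq D$, $N\cap D=\emptyset$ and $S\subseteq P\cup N$. Consequently $\hat W-W$ is a sum of $U$ independent uniform signs, where by (1)

- in the first case, $U=W-|A\cap P|\le W-u+r$;
- in the second case, $U=|A\setminus N|-W\le\ell+r-W$.

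In either case $U\le|W-b|+r$ for both values of $b$.

Put $\Delta=|W-b+\frac12|$, and let $\epsilon=1$ if $W\ge b$ and $\epsilon=-1$ otherwise. The bit contributes $\log(1+e^{-\epsilon s})\le e^{-\epsilon s}$ to $\log(1/q_Z(\tau))$. Averaging over $H$,

$$\mathbb E_H\,e^{-\epsilon s}\le\exp\Big(-\frac{\Delta}{\sqrt r}+\frac U{2r}\Big)\le\exp\Big(1-\frac{|W-b|}{2\sqrt r}\Big).\tag{4}$$

The last expression does not depend on the run. We may therefore sum it over all $t$ tests, read or not, and average over $D$.

By Lemma 1(i), the counts in $[b/2,2b]$ contribute at most $C\sqrt{r/b}$ per test. The other counts contribute at most $e^{1-b/(4\sqrt r)}\le C\sqrt r/b$. Since $b\ge\delta u$, the expectation in Lemma 2 is at most $Ct\sqrt{r/u}$. This proves (a).

*Proof of (b):* Take $K_0=\sqrt{uK}$, so that w.h.p. $|S|=o(n)$. If $r=u$, take $K_0=0$ and $S=\emptyset$ instead. The pools are independent and have the form $A\cup R$. Here $A$ contains each item outside $S$ independently with probability $r/(K-K_0)$, and $R$ is a reference pool of load $u-r$, empty if $r=u$. By (2) and Lemma 1(ii), the count of $A$ also satisfies (3), with $\lambda=r$.

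Put $\rho=u-|R\cap D|$, and call the test *useful* if $r-\sqrt r<\rho\le r$. Useful tests are exposed from the start. By (3), a test is useful with probability at least $c\sqrt{r/u}$.

Fix a useful value of $\rho$, and let $\pi=\Pr[|A\cap D|\ge\rho]$. Summing (3) over $[r,r+\sqrt r]$ gives $\pi\ge c$. Summing it over the non-negative integers in $[r-2\sqrt r,r-\sqrt r]$ gives $1-\pi\ge c$.

Let $D'$ be a $K$-set that agrees with $D$ on $S$ and has $|D\setminus D'|=d\ge1$. The probability

$$\theta(d)=\Pr\big[\,|A\cap D|<\rho\le|A\cap D'|\,\big]$$

depends on $D'$ only through $d$. Put $K'=K-K_S$. Starting from a $K'$-set, we can reach a disjoint one in $\lceil K'/d\rceil$ steps, each exchanging exactly $d$ elements. If the first set meets $A$ in fewer than $\rho$ items and the last in at least $\rho$, then some step crosses $\rho$. Hence $\lceil K'/d\rceil\,\theta(d)\ge\pi(1-\pi)$, which gives $\theta(d)\ge cd/K$.

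On the event defining $\theta(d)$, the result is negative with probability at least $1/2$, and a negative result rules out $D'$. So each test is useful and rules out $D'$ with probability at least $c\sqrt{r/u}\,d/K$. With $C\sqrt{u/r}\,K\log n$ tests, $D'$ survives with probability at most $n^{-3d}$. There are at most $n^{2d}$ such sets, so w.h.p. only $D$ survives. The decoder reads the useful tests and finds $D$ by exhaustive search.

For unit propagation, take this design with $r=1$ and add as many tests whose references have load $\ell+1$. Fix a non-defective $j\notin S$. With probability at least $c/(\sqrt uK)$, a test of the first kind is negative and has $j\in A$, $A\cap D=\emptyset$ and $|R\cap D|=u-1$. So w.h.p. all non-defectives enter $N$. Next fix a defective $j\notin S$. With probability at least $c/(\sqrt uK)$, a test of the second kind is positive and has $A\cap D=\{j\}$ and $|R\cap D|=\ell$. So w.h.p. all defectives then enter $P$. ∎

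*Remark 1.* For $r=u$, the proof shows that with $\mathcal O(K\log n)$ tests, $\mathbf 1_D$ is w.h.p. the only binary point of weight $K$ in $\mathcal Q$. The loss established in Theorem 2 below is therefore due to fractional points.

### B. A Design for Linear Programming

For $x\in\mathcal Q$, write $z=x-\mathbf 1_D$. Then $z_j\le0$ for $j\in D$ and $z_j\ge0$ for $j\notin D$. A tight positive pool $A$ gives $z(A)\ge0$, and a tight negative pool gives $z(A)\le0$. Our aim is to force $z=0$.

We first force $z=0$ on $S$, whose labels are no longer free.

**Lemma 3.** *Assume (2). There are $\mathcal O(\sqrt uK_0\log n)$ random tests such that, w.h.p., every $x\in\mathcal Q$ has $z_j=0$ for all $j\in S$.*

*Proof:* Put $\gamma=1/(2\sqrt u)$ and $m=\lceil CK_0\log n\rceil$. Test reference pools of the two loads

$$\lambda_+=(1-\gamma)(\ell+1),\qquad\lambda_-=(1+\gamma)(u-1).$$

By (3), a pool of the first kind is tight positive, and a pool of the second kind is tight negative, with probability at least $c/\sqrt u$. So $\mathcal O(m\sqrt u)$ tests w.h.p. yield $m$ such pools of each kind.

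Condition on which tests these are. The $2m$ pools remain independent. Each contains a given non-defective of $S$ with probability $p_\pm=\lambda_\pm/K_0$. Each contains a given defective of $S$ with probability $(\ell+1)/K_S$ or $(u-1)/K_S$, according to its kind.

Let $f_j^\pm$ be the number of these pools of kind $\pm$ that contain $j$, divided by $mp_\pm$. Define

$$\alpha_j=(1-\gamma/2)f_j^+-(1+\gamma/2)f_j^-.$$

For a non-defective $j\in S$, we have $\mathbb E\alpha_j=-\gamma$. For a defective $j\in S$,

$$\mathbb E\alpha_j=\frac{K_0}{K_S}\Big(\frac{1-\gamma/2}{1-\gamma}-\frac{1+\gamma/2}{1+\gamma}\Big)=\frac{K_0}{K_S}\cdot\frac{\gamma}{1-\gamma^2}\ge\frac\gamma2.$$

By the Chernoff bound, each $f_j^\pm$ is within $\gamma/5$ of its mean except with probability $2e^{-c\gamma^2mp_\pm}$. This is at most $2n^{-2}$, because $p_\pm\ge cu/K_0$. So w.h.p. $\alpha_j>0$ on $S\cap D$ and $\alpha_j<0$ on $S\setminus D$.

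The tight constraints give $\sum_{j\in S}\alpha_jz_j\ge0$. Every term of this sum is at most zero, so every term vanishes. ∎

The references now turn inequalities into equations. To *gauge* a set $A\subseteq[n]\setminus S$, we perform $\lceil C\sqrt u\rceil$ tests $A\cup R$ with fresh references of load $\ell+1$, and as many with load $u-1$. The gauge *succeeds* if it includes both a tight positive test and a tight negative test.

**Lemma 4.** *Assume (2). If $|A\cap D|\le\sqrt{\delta u}$, the gauge succeeds with probability at least $1/2$. If it succeeds and $z=0$ on $S$, then $z(A)=0$.*

*Proof:* For $b\in\{\ell+1,u-1\}$ we have $|A\cap D|\le\sqrt b\le b$. By (3), a reference of load $b$ has count $b-|A\cap D|$ with probability at least $c/\sqrt u$. This gives the first claim. The two tight tests give $z(A)\ge0$ and $z(A)\le0$. ∎

We can afford only $\mathcal O(K\log n/\log u)$ gauges, so the signature matrix must make each equation informative. We build it in two steps from a power of two $B\ge64$.

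*Integer signatures.* A *label* is a vector $\sigma\in[B]^{10}$. Put $\psi(\sigma)=(1,\sigma_1,\dots,\sigma_{10},\|\sigma\|^2)\in\mathbb Z^{12}$. Let $\phi(\sigma)\in\mathbb Z^{120B}$ consist of sections indexed by $(i,a)\in[10]\times[B]$. Section $(i,a)$ equals $\psi(\sigma)$ if $\sigma_i=a$, and is zero otherwise. All entries lie in $[0,10B^2]$.

*Binary signatures.* Put $k=6\log_2B$ and $\mathcal J=\{J\subseteq[k]:|J|\ge k/2\}$, so that $B^6/2\le|\mathcal J|\le B^6$. For $J\in\mathcal J$ and an integer $0\le a\le10B^2$, choose $a$ strings of even weight in $\{0,1\}^J$. This is possible because $2^{|J|-1}\ge B^3/2\ge10B^2$. Let $f_{J,a}(\zeta)\in\{0,1\}$ indicate whether the restriction of $\zeta\in\{0,1\}^k$ to $J$ is one of these strings. With $\chi_J(\zeta)=(-1)^{\sum_{i\in J}\zeta_i}$,

$$\sum_\zeta\chi_J(\zeta)f_{J',a}(\zeta)=\begin{cases}2^{k-|J|}a,&J'=J,\\0,&J\not\subseteq J'.\end{cases}\tag{5}$$

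The *signature matrix* $\mathbf U$ has rows $(\kappa,\zeta)\in[120B]\times\{0,1\}^k$, columns $(J,\sigma)\in\mathcal J\times[B]^{10}$, and entries $f_{J,\phi_\kappa(\sigma)}(\zeta)$. It is binary and has $120B^7$ rows.

Call a list of labels *resolvable* if every non-empty sublist has a member $\sigma$ and a coordinate $i$ such that no other member of the sublist has $i$th coordinate $\sigma_i$.

**Lemma 5.** *Let $\Sigma_J$ be a resolvable list for each $J\in\mathcal J$. Suppose that $\mathbf Uv=0$, and that $v_{J,\sigma}\ge0$ whenever $\sigma\notin\Sigma_J$. Then $v=0$.*

*Proof:* Suppose not, and take a largest $J$ for which some $v_{J,\sigma}$ is non-zero. Every other $J'$ with a non-zero entry satisfies $J\not\subseteq J'$. For each $\kappa$, add the rows $(\kappa,\zeta)$ with the signs $\chi_J(\zeta)$. By (5), this gives

$$\sum_\sigma v_{J,\sigma}\,\phi(\sigma)=0.\tag{6}$$

The first entries of the sections $(1,a)$ show that $\sum_\sigma v_{J,\sigma}=0$. Hence $E=\{\sigma:v_{J,\sigma}<0\}$ is a non-empty subset of $\Sigma_J$.

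Choose $\sigma^*\in E$ and $i$ such that no other member of $E$ has $i$th coordinate $\sigma_i^*$. Since $\|\sigma-\sigma^*\|^2$ is a linear function of $\psi(\sigma)$, section $(i,\sigma_i^*)$ of (6) yields

$$\sum_{\sigma:\ \sigma_i=\sigma_i^*}v_{J,\sigma}\,\|\sigma-\sigma^*\|^2=0.$$

All terms are non-negative, so $v_{J,\sigma}=0$ for every $\sigma\ne\sigma^*$ in the sum. The first entry of the same section then gives $v_{J,\sigma^*}=0$, a contradiction. ∎

**Example 1.** The two mechanisms can be seen on a small scale. Take scalar labels $1,2,3$ with signatures $(1,\sigma,\sigma^2)$, and let only label 2 hold a defective. Combining the three equations with coefficients $4,-4,1$ gives $v_1+v_3=0$. Since $v_1,v_3\ge0$, we get $v=0$. Next take $k=2$ and $J=\{1,2\}$, and give the rows $00,01,10,11$ the signs $+,-,-,+$. The binary columns $(1,0,0,0)$ and $(1,0,0,1)$ then act as the integers 1 and 2, while every column depending on only one coordinate cancels.

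**Lemma 6.** *A list of at most $B/8$ independent uniform labels is resolvable except with probability at most $2(4/B)^8$.*

*Proof:* A sublist of size $s\ge2$ that violates the definition takes at most $\lfloor s/2\rfloor$ values in every coordinate. In one coordinate, this has probability at most $\binom B{\lfloor s/2\rfloor}(s/2B)^s\le(es/2B)^{s/2}$. The ten coordinates are independent, so the failure probability is at most

$$\sum_{s=2}^{B/8}\Big(\frac{eB}{8s}\Big)^s\Big(\frac{es}{2B}\Big)^{5s}\le\sum_{s=2}^{B/8}\Big(\frac{2s}B\Big)^{4s}.$$

In the last sum, consecutive terms have ratio at most $(e/4)^4<1/2$. ∎

We can now describe one *round* of the design. Assume $B^8\le\sqrt{\delta u}$, and take

$$M=\Big\lceil\frac{16K}{B^2|\mathcal J|}\Big\rceil=\mathcal O(K/B^8)$$

right nodes. Every item outside $S$ independently and uniformly chooses a right node, a block $g\in[B]$, and a column $(J,\sigma)$ of $\mathbf U$. A *slot* is a triple consisting of a right node, a block and a set $J$. The expected number of defectives in a slot is at most $B/16$.

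Fix a right node and a row $\nu$ of $\mathbf U$. Let $A_{\nu,g}$ be the set of items in block $g$ of this node whose column has a 1 in row $\nu$. Draw $4B$ independent uniform subsets $G\subseteq[B]$, and gauge $\bigcup_{g\in G}A_{\nu,g}$ for each of them. Doing this for all nodes and rows takes $M\cdot120B^7\cdot4B=\mathcal O(K)$ gauges, and hence $\mathcal O(\sqrt uK)$ tests.

*Remark 2.* The subsets $G$ form an erasure code against failed gauges. Plain repetition, which [3] uses to suppress the coin, would need order $\log B$ copies of each gauge before all rows of $\mathbf U$ were likely to be covered. That would cancel the logarithmic gain.

### C. Analysis

**Theorem 2.** *Let $K=\mathcal O(n^\beta)$ with $\beta<1$, $2\le u=o(K)$ and $\ell+1\ge\delta u$.*

*(a) For every design with $t$ tests, every LP decoder succeeds with probability at most $o(1)+Ct\log u/(\sqrt u\,K\log n)$.*

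*(b) If also $u\log u=o(K)$, there is a design with $\mathcal O(\sqrt u\,K\log n/\log u)$ tests for which $\mathcal Q=\{\mathbf 1_D\}$ w.h.p.*

*Proof of (a):* Let $Z$ be the design together with $F$. Let $\tau\in\{+,-,0\}^t$ record whether each test is tight positive, tight negative or neither. Let $\mathcal Q'\supseteq\mathcal Q$ be the subset of $[0,1]^n$ defined by the tight constraints alone. It is determined by $(Z,\tau)$.

Suppose that the decoder succeeds, and that some $x\in\mathcal Q'$ other than $\mathbf 1_D$ has $F(x)\le F(\mathbf 1_D)$. The omitted constraints are strict at $\mathbf 1_D$. So for small $\epsilon>0$, the point $(1-\epsilon)\mathbf 1_D+\epsilon x$ lies in $\mathcal Q$. By convexity its value is at most $F(\mathbf 1_D)$, which contradicts success. Thus $\mathbf 1_D$ is the unique minimizer over $\mathcal Q'$, and $(Z,\tau)$ determines $D$.

Give the symbols $+$ and $-$ the weight $\eta=1/(4\sqrt u)$ each, and the symbol $0$ the weight $1-2\eta$. Let $q_Z(\tau)$ be the product of the weights. By Lemma 1(i), each test is tight with probability at most $C/\sqrt u$. Therefore

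$$\mathbb E\log\frac1{q_Z(\tau)}\le t\Big(4\eta+\frac C{\sqrt u}\log\frac1\eta\Big)\le\frac{Ct\log u}{\sqrt u}.$$

Lemma 2 with $\Lambda=\frac K2\log(n/K)$ proves (a).

*Proof of (b):* Let $u_0$ be a large constant. If $u<u_0$, apply Lemma 3 with $S=[n]$ and $K_0=K$.

Otherwise take $K_0=K/\log u$, which satisfies $u=o(K_0)$ by assumption. Let $B$ be the largest power of two with $B^8\le\sqrt{\delta u}$, so that $\log B\ge c\log u$. Use the tests of Lemma 3 together with $L=\lceil4\log n/\log B\rceil$ independent rounds. The total number of tests is

$$\mathcal O(\sqrt uK_0\log n)+\mathcal O(L\sqrt uK)=\mathcal O(\sqrt u\,K\log n/\log u).$$

Fix an item $j\notin S$ and a round, and condition on the right node chosen by $j$. The round can fail for $j$ in four ways.

(I) *Some slot of this node holds more than $B/8$ defectives.* The node has at most $B^7$ slots. The count of each is at most one plus a binomial variable of mean at most $B/16$. So this has probability at most $B^7e^{-cB}$.

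(II) *In some slot of this node, the labels of the defectives are not resolvable.* Labels are independent of slots. When (I) does not occur, Lemma 6 bounds this probability by $2B^7(4/B)^8$.

(III) *For some row $\nu$, the indicator vectors of the sets $G$ with successful gauges do not span $\mathbb R^B$.* When (I) does not occur, the node holds at most $B^8\le\sqrt{\delta u}$ defectives, so Lemma 4 applies to all its gauges. Vectors that do not span $\mathbb R^B$ do not span $\mathbb F_2^B$ either. For a fixed non-zero vector of $\mathbb F_2^B$, each draw of $G$ independently has odd inner product with it and a successful gauge with probability at least $1/4$. The probability of (III) is therefore at most $120B^7\cdot2^B(3/4)^{4B}=120B^7(81/128)^B$.

(IV) *The item $j$ is non-defective and shares its slot and label with a defective.* When (I) does not occur, this has probability at most $B^{-9}$.

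These bounds sum to $\mathcal O(1/B)$, which is at most $B^{-1/2}$ when $u_0$ is large. All $L$ rounds fail for $j$ with probability at most $n^{-2}$. So w.h.p. the conclusion of Lemma 3 holds and every item outside $S$ has a round that does not fail. Assume this, and take any $x\in\mathcal Q$.

Consider an item $j\notin S$ and a round that does not fail for it. By Lemma 4 and the absence of (III), $z(A_{\nu,g})=0$ for every row $\nu$ and every block $g$ of its right node. In the block containing $j$, let $v_{J,\sigma}$ be the sum of $z$ over the items with column $(J,\sigma)$. Then $\mathbf Uv=0$, and $v$ is non-negative on the columns that hold no defective. Since (II) does not occur, Lemma 5 gives $v=0$.

If $j$ is non-defective, then by the absence of (IV) its column holds no defective. Thus $z_j$ is a term in a vanishing sum of non-negative numbers, and $z_j=0$. This applies to every non-defective outside $S$. If $j$ is defective, the sum for its column now has only non-positive terms, so again $z_j=0$. Hence $x=\mathbf 1_D$. ∎

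## IV. Conclusion

For $K=\mathcal O(n^\beta)$ with $\beta<1$, $2\le u=o(K)$ and $\ell+1=\Omega(u)$, no non-adaptive design lets a peeling decoder of bounded order remove the factor $\sqrt u$. Order $r$ reduces it to $\sqrt{u/r}$ and no further. Linear programming without rounding saves at most a factor of order $\log u$, and it attains this saving when $u\log u=o(K)$.

We have not determined the optimal orders for wide gaps with $\ell+1=o(u)$. Theorem 2(a) also does not cover decoders that round a fractional solution or use an objective depending on the results. It would be interesting to know how quickly stronger relaxations of $\mathcal Q$ close the gap to $K\log n$.
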